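# PNKH-B Without Uniform Positive Definiteness: Sharp Conditions for Global Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far the metric of PNKH-B, a projected Newton–Krylov method for bound-constrained optimization, may degenerate before global convergence is lost. We replace uniform positive definiteness by a growth condition on a *tangential condition number* $\kappa_k$. When the Lanczos process uses a residual test, this number is controlled by the norm and the second smallest eigenvalue of the Hessian approximation, and the smallest Ritz value may vanish at any rate. For analytic objectives and bounded iterates there are three regimes. The iterates converge to a stationary point if $\kappa_k\le k^{o(1)}$, every accumulation point is stationary if $\kappa_k=O(k^{2/3})$, and some accumulation point is stationary if $\kappa_k=O(k)$. The three exponents are optimal. More generally, for each Łojasiewicz exponent in $(1/2,1)$, we characterize the nondecreasing bounds on $\kappa_k$ that guarantee each conclusion, and we find the worst-case rate of the iterates. The convergence results allow inexact projections.

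**Key words.** projected Newton–Krylov method, bound constraints, degenerate metrics, Łojasiewicz inequality

**AMS subject classifications.** 49M15, 65K05, 90C26

## 1. Introduction

We study the global convergence of PNKH-B, the method of Kan, Wu Fung, and Ruthotto [9] for the problem
$$\min_x f(x)\quad\text{subject to}\quad x\in C,\tag{1.1}$$
where $C\subset\mathbb R^n$ is a box whose bounds may be infinite. At the iterate $x_k$, the method applies the Lanczos process to a symmetric Hessian approximation $G_k$, starting from $g_k=\nabla f(x_k)$. This yields a matrix $V_k$ with orthonormal columns and a tridiagonal matrix $T_k=V_k^\top G_kV_k$. With a fixed shift $c>0$, they define the metric
$$\tilde H_k=V_kT_kV_k^\top+c\,(I-V_kV_k^\top).\tag{1.2}$$
For a step size $\mu$, the point $x_k-\mu V_kT_k^{-1}V_k^\top g_k$ is projected onto $C$ in this metric. Since $\tilde H_kV_kT_k^{-1}V_k^\top g_k=g_k$, the resulting step minimizes
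$$q_\mu(d)=g_k^\top d+\frac1{2\mu}d^\top\tilde H_kd\quad\text{over}\quad d\in C-x_k.\tag{1.3}$$

The main theorem of [9] assumes that $f$ is twice differentiable with Lipschitz gradient, that the minimum is attained, and that $\tilde H_k\succeq sI$ for a fixed $s>0$. It asserts that the iterates converge to a stationary point.

The hypothesis on $\tilde H_k$ is restrictive. It can fail, for example, for Gauss–Newton matrices near a rank-deficient Jacobian. The conclusion also needs a further assumption on $f$. The proof in [9] passes from $x_{k+1}-x_k\to0$ to convergence of $\{x_k\}$, and Example 2.1 shows that the statement is false in this generality. We use the standard remedy, a Łojasiewicz inequality, which holds for all analytic objectives.

This paper makes three contributions.

1. We show that a lower bound on $\tilde H_k$ is needed only on the hyperplane $g_k^\perp$, and an upper bound only in the direction of the projected gradient. Their ratio $\kappa_k$ can stay bounded while $\tilde H_k$ becomes singular arbitrarily fast.
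2. We allow $\kappa_k\to\infty$ and give growth conditions for three levels of global convergence, with rates.
3. We prove that each condition is necessary by constructing runs of PNKH-B that otherwise fail.

For bounded iterates and $\kappa_k=O(k^a)$, each conclusion is guaranteed exactly in the following range of $a\ge0$.

| Conclusion | Łojasiewicz exponent $\theta\in(\frac12,1)$ | All analytic $f$ |
|---|---|---|
| Some accumulation point is stationary | $a\le1$ | $a\le1$ |
| Every accumulation point is stationary | $a<\frac{2}{2\theta+1}$ | $a\le\frac23$ |
| The iterates converge to a stationary point | $a<2(1-\theta)$ | $a=0$ (growth $k^{o(1)}$ is allowed) |

Section 2 reviews earlier results. Section 3 specifies the method and defines $\kappa_k$. Section 4 proves the convergence theorem, Section 5 proves its sharpness, and Section 6 concludes.

## 2. Related Work

Earlier results can be grouped by their conclusion.

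One group proves convergence of the whole sequence from a Łojasiewicz-type inequality. Absil, Mahony, and Andrews [1] did so for analytic functions under a uniform angle condition. Attouch, Bolte, and Svaiter [3] developed a nonsmooth framework that remains the standard tool for Newton-type methods; see [17] for a recent instance. The variable metric results in [5, 6] assume that the spectra of the metrics lie in a fixed compact subset of $(0,\infty)$.

The closest result known to us is due to Frankel, Garrigos, and Peypouquet [8], who treat a larger class of objectives. They let the extreme eigenvalues $\alpha_k\le\beta_k$ of the metric diverge, provided that $\inf\alpha_k$ exceeds the Lipschitz constant, $\sum1/\beta_k=\infty$, and $\sup\beta_k/\alpha_{k+1}<\infty$. These conditions exclude $\beta_k/\alpha_k\to\infty$, which would force $\beta_{k+1}/\beta_k\to\infty$. We borrow the telescoping argument of [1] and, from [8], the idea of measuring rates by a sum of effective step sizes. Regularized proximal Newton methods also admit degenerating metrics, but their fast convergence rests on error bounds and accurate Hessians [13]. We assume no relation between $G_k$ and $\nabla^2f(x_k)$.

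A second group allows deteriorating matrices and proves stationarity along a subsequence. It includes Zoutendijk's condition [15, Chapter 3], the trust-region theorems of Powell [18] and Toint [19], and the complexity bounds in [7, 11]. Part (a) of our theorem is the analogue of these results for $\kappa_k$.

Tests and modifications inside Krylov solvers are well established for unconstrained problems [2, 14, 20]. We are not aware of earlier work on the tangential condition number of a projected method, or on the thresholds in the last two rows of the table.

The following variant of the "Mexican hat" in [1] shows that no choice of uniformly positive definite metrics can replace an assumption on $f$.

**Example 2.1.** Let $C=[-2,2]^2$. Set $f=0$ on the closed unit disc and
$$f(x)=\exp\big(-t+4\sin(t-\vartheta)\big),\qquad t=\frac1{\|x\|-1},$$
outside it, where $\vartheta$ is the polar angle. This function is $C^\infty$, has a Lipschitz gradient, and attains its minimum. It has no critical point outside the disc, because $(\partial_t+\partial_\vartheta)\log f=-1$.

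Fix $s>0$, take $t_0$ large, and consider any run with $\tilde H_k\succeq sI$ and step sizes at most one. While the iterates are outside the disc, descent gives $t_k\ge t_0-8\geq 2$. Since $q_\mu\le0$ at the step and $\|\nabla f\|=O(t^2e^{-t})$, we have
$$\|x_{k+1}-x_k\|\le2\|g_k\|/s\le t_k^{-3}.$$
By induction, the iterates stay in $1<\|x\|\le3/2$ and $|t_{k+1}-t_k|\le2/t_k$.

Convergence to a stationary point would force $t_k\to\infty$ and $\vartheta_k\to\vartheta_*$ modulo $2\pi$. Let $k$ and $k'$ be the first indices at which $t-\vartheta_*$ exceeds $2\pi j$ and $2\pi j+\pi/2$, respectively. As $j\to\infty$, we get $k<k'$ and $\log f(x_{k'})-\log f(x_k)\to4-\pi/2>0$. This contradicts descent.

## 3. PNKH-B

Section 3.1 fixes the details of the algorithm, and Section 3.2 introduces the quantity that governs its convergence. Throughout, $\|\cdot\|$ is the Euclidean norm and $\lambda_i$ denotes the $i$th smallest eigenvalue. The symbols $\lesssim$, $\gtrsim$, and $\asymp$ hide positive constants that do not depend on the iteration index.

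### 3.1. Outline of the Method

The Lanczos process stops after $l$ steps, or earlier if it finds an invariant subspace. We say that it uses a *residual test* if it also stops once the relative residual of the associated conjugate gradient iterate for $G_kd=-g_k$ falls below a fixed $\mathrm{tol}\in(0,1]$.

We always assume $T_k\succ0$, so that (1.2) is a metric. This is automatic for $f=\frac12\|r\|^2$ and the Gauss–Newton matrix $G_k=J_k^\top J_k$, since the Krylov subspace then lies in the range of $G_k$.

Let $\omega(\mu)=-\min_{d\in C-x_k}q_\mu(d)$ and fix $\zeta\in(0,1]$. A *trial step* for $\mu$ is any $d\in C-x_k$ with
$$q_\mu(d)\le-\zeta\,\omega(\mu).\tag{3.1}$$
This inexactness criterion is taken from [5, 12]. The exact projection corresponds to $\zeta=1$. Given $\alpha\in(0,1)$, the line search tries $\mu=1,\frac12,\frac14,\dots$ and sets $x_{k+1}=x_k+d$ for the first trial step that satisfies
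$$f(x_k+d)<f(x_k)+\alpha g_k^\top d.\tag{3.2}$$
The method stops at a stationary iterate, so we consider only infinite runs of nonstationary iterates.

The two active set variants in [9] also have the form (1.3), with a block diagonal $\tilde H_k\succ0$. Theorem 4.1 uses only this form and therefore covers them.

### 3.2. The Tangential Condition Number

Let $\Pi$ be the Euclidean projection onto $C$. For $x\in C$ define
$$p(x)=\Pi(x-\nabla f(x))-x,\qquad\chi(x)=\big(-\nabla f(x)^\top p(x)\big)^{1/2}.$$
The variational inequality of the projection gives $\chi(x)\ge\|p(x)\|$. The function $\chi$ is continuous and vanishes exactly at the stationary points of (1.1). With $p_k=p(x_k)$ and $\chi_k=\chi(x_k)$, set
$$M_k=\max\Big\{1,\frac{p_k^\top\tilde H_kp_k}{\chi_k^2}\Big\},\qquad
\sigma_k=\min\Big\{1,\inf_{w\perp g_k,\ \|w\|=1}w^\top\tilde H_kw\Big\},\qquad
\kappa_k=\frac{M_k}{\sigma_k}.$$
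Clearly $1\le\kappa_k\le\max\{1,\|\tilde H_k\|\}/\min\{1,\lambda_1(\tilde H_k)\}$. The Lanczos structure gives a better estimate.

**Lemma 3.1 (Lanczos Metrics).** *Let $\tilde H_k$ be given by (1.2), and let $T_k'$ be $T_k$ without its first row and column. Put $\lambda_1(T_k')=\infty$ if $T_k$ has order one. Then*
$$M_k\le\max\{1,c,\|G_k\|\},\qquad\sigma_k\ge\min\{1,c,\lambda_1(T_k')\}.$$
*If a residual test is used and $T_k$ has order at least two, then*
$$\lambda_1(T_k')\ge\frac{\mathrm{tol}^2}{l}\lambda_2(T_k)\ge\frac{\mathrm{tol}^2}{l}\lambda_2(G_k).$$

*Proof of Lemma 3.1.* The first two bounds follow from (1.2), because $\|T_k\|\le\|G_k\|$ and the first column of $V_k$ is parallel to $g_k$.

Let $T=T_k$ have order $j\le l$, off-diagonal entries $\beta_i\ne0$, and leading principal blocks $T^{(i)}$. Let $w$ be a unit eigenvector for $\lambda_1=\lambda_1(T)$. For $i<j$, the $i$th relative residual is
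$$|\beta_i\,e_i^\top(T^{(i)})^{-1}e_1|=\frac{|\beta_1\cdots\beta_i|}{\det T^{(i)}}\ge\mathrm{tol}.$$
The three-term recurrence for $w$ (see [16, Chapter 7]) and $0\preceq T^{(i)}-\lambda_1I\preceq T^{(i)}$ give
$$|w_{i+1}|=|w_1|\,\frac{\det(T^{(i)}-\lambda_1I)}{|\beta_1\cdots\beta_i|}\le\frac{|w_1|}{\mathrm{tol}}.$$
Hence $w_1^2\ge\mathrm{tol}^2/l$. Every unit vector $v\perp e_1$ satisfies $(v^\top w)^2\le1-w_1^2$, so $v^\top Tv\ge\lambda_2(T)w_1^2$. Finally, $\lambda_2(T)\ge\lambda_2(G_k)$ by interlacing. ∎

## 4. Proof of Global Convergence

This section states the main theorem and two consequences, and then proves them from three lemmas.

Let $N_C$ denote the normal cone. Problem (1.1) has *Łojasiewicz exponent* $\theta$ at $\bar x\in C$ if, for some $c_0>0$,
$$\operatorname{dist}\big(0,\nabla f(x)+N_C(x)\big)\ge c_0\,(f(x)-f(\bar x))^\theta\tag{4.1}$$
for all $x\in C$ near $\bar x$ with $f(x)>f(\bar x)$. An exponent can always be increased, and every exponent is valid at a nonstationary point.

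For a nondecreasing sequence $K_k\ge1$ and $\theta\in(\frac12,1)$, put
$$\tau_k=1+\sum_{j<k}\frac1{K_j},\qquad\rho=\frac1{2\theta-1}>1,\qquad S_k=\sum_{j\ge k}K_j^{-1/2}\,\tau_j^{-(\rho+1)/2}.$$

**Theorem 4.1 (Global Convergence).** *Suppose that*

1. *$f$ is continuously differentiable and bounded below on $C$;*
2. *$\nabla f$ is Lipschitz on $C$, or it is locally Lipschitz and the iterates are bounded;*
3. *$\kappa_k\lesssim K_k$ for a nondecreasing sequence $K_k\ge1$ with $\sum1/K_k=\infty$.*

*Then the following holds for every $x_0\in C$.*

**(a)** *We have $\sum\chi_k^2/K_k<\infty$. In particular, $\liminf\chi_k=0$ and $\min_{j\le k}\chi_j^2\lesssim1/\tau_k$. If $K_k$ is bounded, then $\chi_k\to0$.*

*Suppose in addition that the iterates are bounded and that (1.1) has exponent $\theta\in(\frac12,1)$ at each accumulation point. Then $f(x_k)-\lim_jf(x_j)\lesssim\tau_k^{-\rho}$, and the following hold.*

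**(b)** *If $K_k=o(\tau_k^{2\rho})$, then every accumulation point is stationary.*

**(c)** *If $S_0<\infty$, then the iterates converge to a stationary point $x_*$, and*
$$\|x_k-x_*\|\le\sum_{j\ge k}\|x_{j+1}-x_j\|\lesssim S_k.$$

Bounded and uniformly positive definite metrics fall under the special case $K_k\equiv1$, in which the conditions of (b) and (c) always hold. For analytic objectives, the exponent can be eliminated.

**Corollary 4.2 (Analytic Objectives).** *Let $f$ be real analytic near $C$, let the iterates be bounded, and let $\kappa_k\lesssim K_k$ with $K_k\ge1$ nondecreasing.*

- **(a)** *If $\sum1/K_k=\infty$, then some accumulation point is stationary.*
- **(b)** *If $K_k=O(\tau_k^{2+\epsilon})$ for every $\epsilon>0$, as is the case for $K_k=(k+1)^{2/3}$, then every accumulation point is stationary.*
- **(c)** *If $K_k=k^{o(1)}$, then the iterates converge to a stationary point.*

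**Corollary 4.3 (Vanishing Ritz Values).** *Let $f$ be real analytic near $C$, let $\{x_k\}$ and $\{G_k\}$ be bounded, and let the metric be (1.2). The iterates converge to a stationary point, however fast $\lambda_1(T_k)$ tends to zero, in each of the following cases.*

1. *The rank is $l=1$.*
2. *A residual test is used and $\lambda_2(G_k)\ge k^{-o(1)}$.*
3. *The rank at iteration $k$ is the largest one, up to $l$, for which $T_k\succ0$ and $\lambda_1(T_k')\ge\epsilon_0/\log(k+2)$, where $\epsilon_0>0$ is fixed.*

Case 2 covers Gauss–Newton matrices whenever the Jacobian has rank at least $n-1$ on $C$. Case 3 is available for any bounded, possibly indefinite, matrices with $g_k^\top G_kg_k>0$. If the untruncated matrices satisfy $T_k\succeq sI$ for some unknown $s>0$, the rule in case 3 reduces the rank only finitely often.

We now turn to the proofs. The first lemma is an angle condition for the projected step. Its proof splits the step along $p_k$ and $g_k^\perp$, which in general are not orthogonal.

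**Lemma 4.4 (Descent Direction).** *Let $d$ be a trial step for $\mu\in(0,1]$, and put $\Delta=-g_k^\top d$ and $B=4/\sqrt\zeta$. Then*
$$\zeta\omega(\mu)\le\Delta\le4\omega(\mu),\qquad\omega(\mu/2)\ge\frac{\omega(\mu)}2,\qquad\omega(\mu)\ge\frac{\mu\chi_k^2}{2M_k},\tag{4.2}$$
*and*
$$\chi_k\|d\|\le B\sqrt{\kappa_k}\,\Delta.\tag{4.3}$$

*Proof of Lemma 4.4.* We omit the index $k$ and write $\|v\|_H^2=v^\top\tilde Hv$. Condition (3.1) gives $\Delta\ge\zeta\omega(\mu)$ and $\|d\|_H^2\le2\mu\Delta$.

The set $C-x$ is convex and contains $0$. Hence $-\omega(\mu)\le q_\mu(d/2)\le-\Delta/4$. The identity $q_{\mu/2}(v/2)=q_\mu(v)/2$ gives the second claim in (4.2). The third follows from
$$q_\mu\Big(\frac\mu Mp\Big)\le-\frac\mu M\chi^2+\frac{\mu}{2M^2}M\chi^2=-\frac{\mu\chi^2}{2M}.$$

By (4.2) we have $\mu\le2M\Delta/(\zeta\chi^2)$, and therefore $\|d\|_H\le2\sqrt{M/\zeta}\,\Delta/\chi$. Write $d=u+w$ with $u=(\Delta/\chi^2)p$. Then
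$$g^\top w=0,\qquad\|u\|\le\Delta/\chi,\qquad\|u\|_H\le\sqrt M\,\Delta/\chi.$$
Consequently,
$$\|d\|\le\|u\|+\frac{\|d\|_H+\|u\|_H}{\sqrt\sigma}\le\Big(2+\frac2{\sqrt\zeta}\Big)\sqrt\kappa\,\frac\Delta\chi,$$
which implies (4.3). ∎

Under assumption 2 of Theorem 4.1, there is a single $L>0$ such that $\nabla f$ is $L$-Lipschitz on $\{x\in C:\|x-x_k\|\le\chi_k\}$ for every $k$. We write $d_k=x_{k+1}-x_k$ and $\delta_k=f(x_k)-f(x_{k+1})$.

**Lemma 4.5 (Armijo Line Search).** *The line search terminates. There is $b>0$, depending only on $\alpha$, $\zeta$, and $L$, such that*
$$\delta_k\ge b\,\frac{\chi_k^2}{\kappa_k}\qquad\text{and}\qquad\delta_k\ge b\,\frac{\chi_k\|d_k\|}{\sqrt{\kappa_k}}.\tag{4.4}$$

*Proof of Lemma 4.5.* Let $d$ be a rejected trial step for $\mu$. If $\|d\|>\chi_k$, then (4.3) gives $\Delta\ge\chi_k^2/(B\kappa_k)$. Otherwise, the failure of (3.2), Lipschitz continuity, and (4.3) give
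$$(1-\alpha)\Delta\le\frac L2\|d\|^2\le\frac{LB^2\kappa_k\Delta^2}{2\chi_k^2}.$$
In both cases,
$$4\omega(\mu)\ge\Delta\ge b_0\frac{\chi_k^2}{\kappa_k},\qquad b_0=\min\Big\{\frac1B,\frac{2(1-\alpha)}{LB^2}\Big\}.$$
Since $\omega(\mu)\le\frac\mu2g_k^\top\tilde H_k^{-1}g_k\to0$ as $\mu\to0$, only finitely many step sizes are rejected.

The accepted step size $\mu_k$ is either $1$ or half of a rejected one. In both cases, (4.2) gives $\omega(\mu_k)\ge b_0\chi_k^2/(8\kappa_k)$. Now (3.2), (4.2), and (4.3) yield (4.4) with $b=\alpha\zeta b_0/8$. ∎

The next lemma transfers (4.1) to $\chi$. For $\theta=\frac12$, a comparison of this kind appears in [10].

**Lemma 4.6 (Łojasiewicz Inequality Along the Iterates).** *Under the additional assumptions of Theorem 4.1, the numbers $r_k=f(x_k)-\lim_jf(x_j)>0$ satisfy $\chi_k\gtrsim r_k^\theta$.*

*Proof of Lemma 4.6.* Otherwise, there is a subsequence along which $\chi_k/r_k^\theta\to0$ and $x_k\to\bar x$. Along it, $\chi_k\to0$ and $z_k=x_k+p_k\to\bar x$. Moreover, $f(\bar x)=\lim_jf(x_j)$.

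Since $-g_k-p_k\in N_C(z_k)$, the left side of (4.1) at $z_k$ is at most $(1+L)\chi_k$. Thus $f(z_k)-f(\bar x)\lesssim\chi_k^{1/\theta}$ for large $k$ in the subsequence. Also,
$$f(x_k)-f(z_k)\le-g_k^\top p_k+\tfrac L2\|p_k\|^2\le(1+\tfrac L2)\chi_k^2.$$
Adding these bounds and using $1/\theta<2$ gives $r_k\lesssim\chi_k^{1/\theta}$, a contradiction. ∎

*Proof of Theorem 4.1.* Part (a) follows by summing the first inequality in (4.4).

Under the additional assumptions, Lemmas 4.5 and 4.6 give $\delta_k\gtrsim r_k^{2\theta}/K_k$. By convexity of $r\mapsto r^{-1/\rho}$ and the identity $1+1/\rho=2\theta$,
$$r_{k+1}^{-1/\rho}-r_k^{-1/\rho}\ge\rho^{-1}r_k^{-2\theta}\delta_k\gtrsim1/K_k.$$
Summation gives
$$r_k\lesssim\tau_k^{-\rho}.\tag{4.5}$$

*Part (b).* Suppose that an accumulation point $\bar x$ is not stationary. Choose $\epsilon>0$ such that $\chi\ge\epsilon$ on $U=\{x\in C:\|x-\bar x\|\le2\epsilon\}$. By (a), infinitely many iterates lie outside $U$.

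For each of the infinitely many $k$ with $\|x_k-\bar x\|\le\epsilon$, let $k'>k$ be the first index with $x_{k'}\notin U$. For $k\le j<k'$, (4.4) gives $1/K_j\lesssim\delta_j$ and $\|d_j\|\lesssim\sqrt{K_j}\,\delta_j$. The first bound shows that $\tau_{k'}-\tau_k\lesssim r_0$, so $\tau_{k'}\lesssim\tau_k$. The second bound and (4.5) then give
$$\epsilon\le\sum_{j=k}^{k'-1}\|d_j\|\lesssim\sqrt{K_{k'}}\,r_k\lesssim\sqrt{K_{k'}}\,\tau_{k'}^{-\rho}.$$
The right side tends to zero, a contradiction.

*Part (c).* Put $u_k=r_k^{1-\theta}$ and $w_k=\tau_k^{-(\rho-1)/2}$. Since $\rho(1-\theta)=(\rho-1)/2$, (4.5) gives $u_k\lesssim w_k$. By (4.4), Lemma 4.6, and concavity,
$$\|d_j\|\lesssim\sqrt{K_j}\,r_j^{-\theta}\delta_j\lesssim\sqrt{K_j}\,(u_j-u_{j+1}).$$
For any sequence $u_j$ that decreases to zero, rearranging nonnegative terms gives
$$\sum_{j\ge k}\sqrt{K_j}\,(u_j-u_{j+1})=\sqrt{K_k}\,u_k+\sum_{j>k}\big(\sqrt{K_j}-\sqrt{K_{j-1}}\big)u_j.$$
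The right side is monotone in the sequence $u$. Applying the identity to both $u$ and $w$, we obtain
$$\sum_{j\ge k}\|d_j\|\lesssim\sum_{j\ge k}\sqrt{K_j}\,(w_j-w_{j+1})\le\frac{\rho-1}2S_k.$$
Hence the iterates converge, and the limit is stationary by (a). ∎

*Proof of Corollaries 4.2 and 4.3.* By [4, Theorem 3.1], a subanalytic function that is continuous on its closed domain satisfies the Łojasiewicz subgradient inequality, with an exponent below one, near each critical point. Applied to the sum of $f$ and the indicator function of $C$, this gives (4.1) with some exponent at every point of $C$. The set of accumulation points is compact and $f$ is constant on it. Hence one $\theta\in(\frac12,1)$ serves for all of them.

Corollary 4.2(a) follows from Theorem 4.1(a). The condition in (b) forces $\tau_k\to\infty$ and, since $\rho>1$, gives $K_k=o(\tau_k^{2\rho})$. In (c), we have $\tau_k\ge k/K_k=k^{1-o(1)}$, so $S_0<\infty$.

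In each case of Corollary 4.3, Lemma 3.1 gives $\max_{j\le k}\kappa_j=k^{o(1)}$, and Corollary 4.2(c) applies. ∎

## 5. Sharpness Results

We now show that the conditions on $K_k$ cannot be weakened. Fix $\alpha\in(0,1)$, $c>0$, $l\ge2$, and a nondecreasing sequence $K_k\ge1$. We consider two types of runs, both with the metric (1.2) and exact projections.

- **Type U (unbounded metrics).** We have $n=2$, no residual test, $\lambda_1(\tilde H_k)\gtrsim1$, and $\|\tilde H_k\|\lesssim K_k$.
- **Type D (degenerate metrics).** We have $n=4$, $\tilde H_k=G_k$, $\|G_k\|\lesssim1$, $\lambda_1(G_k)\gtrsim1/K_k$, and $\lambda_3(G_k)\ge c$. The run is the same with or without a residual test, for every tolerance.

Both types satisfy $\kappa_k\lesssim K_k$.

**Theorem 5.1 (Sharpness).** *Let $\theta\in(\frac12,1)$. In each case below, and for each of the two types, there are a problem (1.1) and a bounded run with the stated behavior.*

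- **(a)** *If $\sum1/K_k<\infty$, the iterates converge to a nonstationary point.*
- **(b)** *If $\sum1/K_k=\infty$ and $K_k\ne o(\tau_k^{2\rho})$, some accumulation point is not stationary.*
- **(c)** *If $\sum1/K_k=\infty$ and $S_0=\infty$, the iterates do not converge. If $\sum1/K_k=\infty$ and $S_0<\infty$, they converge with $\|x_k-x_*\|\asymp S_k$.*

*The objective is $C^2$, has a Lipschitz gradient, and attains its minimum on $C$. The problem has exponent $\theta$ at every accumulation point. If $1/(1-\theta)$ is an odd integer, the objective is real analytic.*

**Corollary 5.2.** *If $K_k$ violates the condition in one part of Corollary 4.2, then the conclusion of that part fails for a bounded run of each type on some analytic problem.*

The examples of type U satisfy all hypotheses of the main theorem of [9]. Those of type D show that, in case 2 of Corollary 4.3, the rate $k^{-o(1)}$ cannot be relaxed and $\lambda_2$ cannot be replaced by $\lambda_3$. They also show that case 1 does not extend to $l=2$.

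Section 5.1 shows how to make PNKH-B follow a prescribed planar sequence. Section 5.2 builds a family of such sequences, and Section 5.3 selects the examples from it.

### 5.1. Prescribing the Iterates

**Lemma 5.3 (Realization).** *Let $\psi:\mathbb R^2\to\mathbb R$ have an $L$-Lipschitz gradient, and put $\eta=(1-\alpha)/(8L)$. Let $\{z_k\}$ be bounded, with $\delta_k=\psi(z_k)-\psi(z_{k+1})>0$ and*
$$\|z_{k+1}-z_k\|^2\le\eta\,\delta_k,\qquad\|\nabla\psi(z_k)\|^2\lesssim K_k\delta_k.\tag{5.1}$$
*Then $\{z_k\}$ is a run of type U for $\psi$ on $\mathbb R^2$. Moreover, there are $\Lambda>0$ and $t_k\to0$ such that $\{(z_k,t_k,0)\}$ is a run of type D for*
$$f(z,t,w)=\psi(z)+\tfrac12t^2+\Lambda w\quad\text{on}\quad C=\mathbb R^3\times[0,\infty).\tag{5.2}$$

*Proof of Lemma 5.3.* Write $g=\nabla\psi(z_k)$, $d=z_{k+1}-z_k$, and $\Delta=-g^\top d$. Since $|\Delta-\delta_k|\le L\|d\|^2/2\le\delta_k/2$, there is a constant $A$ with
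$$\|d\|^2\le2\eta\Delta,\qquad\|g\|^2\le AK_k\Delta.\tag{5.3}$$
Also, $\Delta>0$ and $\Delta\to0$ as $k\to\infty$.

*Type U.* We take a BFGS update of a multiple of the identity,
$$G_k=AK_k\Big(I-\frac{dd^\top}{\|d\|^2}\Big)+\frac{gg^\top}\Delta.$$
Then $G_kd=-g$ and $\|G_k\|\le2AK_k$. For $v=\xi d+w$ with $w\perp d$, put
$$N^2=v^\top G_kv=AK_k\|w\|^2+(g^\top v)^2/\Delta.$$
From $\xi\Delta=g^\top w-g^\top v$ and (5.3), we get $|\xi|\le2N/\sqrt\Delta$, so $\|\xi d\|^2\le8\eta N^2$. The Cauchy–Schwarz inequality and (5.3) give $2\eta AK_k\ge1$, so $\|w\|^2\le2\eta N^2$. Hence $G_k\succeq I/(10\eta)$.

Because $l\ge n=2$, the Lanczos process ends with an invariant subspace. Therefore $\tilde H_kd=-g$, and each eigenvalue of $\tilde H_k$ is $c$ or an eigenvalue of $G_k$. The unit step is accepted, since $\delta_k\ge(1-L\eta)\Delta>\alpha\Delta$.

*Type D, first step.* We use the variable $t$ to force backtracking. Let $\lambda=\frac32(1-\alpha)$ and $t_0=0$. Define $\varepsilon_k>0$ and $t_{k+1}$ by
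$$\varepsilon_k^2=\lambda(\Delta+|t_k|\varepsilon_k),\qquad t_{k+1}=t_k-\operatorname{sgn}(t_k)\,\varepsilon_k,$$
where $\operatorname{sgn}(0)=1$. Then $0\le\varepsilon_k-\lambda|t_k|\le\sqrt{\lambda\Delta}$, and thus
$$|t_{k+1}|\le|1-\lambda||t_k|+\sqrt{\lambda\Delta}.$$
Since $|1-\lambda|<1$, we have $t_k\to0$.

Put $\hat g=(g,t_k)$, $D=(d,t_{k+1}-t_k,0)$, and $\hat\Delta=\Delta+|t_k|\varepsilon_k=\varepsilon_k^2/\lambda$. At $x_k=(z_k,t_k,0)$, the function (5.2) has gradient $(\hat g,\Lambda)$, and
$$-\nabla f(x_k)^\top D=\hat\Delta,\qquad\|D\|^2\asymp\hat\Delta,\qquad\|\hat g\|^2\lesssim K_k\hat\Delta.\tag{5.4}$$
For $\vartheta>0$, the remainder $f(x_k+\vartheta D)-f(x_k)+\vartheta\hat\Delta$ differs from $\vartheta^2\varepsilon_k^2/2$ by at most $L\eta\vartheta^2\hat\Delta$. It therefore lies between $\frac58$ and $\frac78$ times $(1-\alpha)\vartheta^2\hat\Delta$. It follows that
$$\text{(3.2) holds for }D\text{ and fails for }\vartheta D\text{ whenever }\vartheta\ge2.\tag{5.5}$$

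*Type D, second step.* We use the active bound to construct a metric on which the residual test has no effect. Fix $\Lambda\ge4\sup_k\|\hat g\|$ and set
$$v_1=\frac{(\hat g,\Lambda)}{\|(\hat g,\Lambda)\|},\qquad a=-v_1^\top D,\qquad\nu=\frac{\hat\Delta}{4\|D\|}.$$
Since $\hat\Delta\le\|\hat g\|\|D\|$, we have $0<a\le\|D\|/4$ and $\nu\le\|\hat g\|/4$.

Define $y=(\hat g,y_4)$ by $v_1^\top y=-\nu$. Then $-\|\hat g\|\le y_4<0$ and $y^\top D=-\hat\Delta$. By (5.4), we can choose $\mu_k\in\{1,\frac12,\frac14,\dots\}$ such that
$$\mu_k\asymp1/K_k,\qquad\mu_k\|y\|^2\le c\hat\Delta/4.$$

Take a two-dimensional subspace containing $v_1$ and $cD+\mu_ky$, and let $Q$ be the orthogonal projector onto its orthogonal complement. Then
$$cQD=-\mu_kQy.\tag{5.6}$$
In particular, $\|QD\|\le\hat\Delta/(4\|y\|)\le\|D\|/4$. Complete $v_1$ to an orthonormal basis $V=(v_1,v_2)$ of the subspace, with $b=v_2^\top D\ge0$. Since $b^2=\|D\|^2-a^2-\|QD\|^2$, both $b$ and $b-a$ lie in $[\frac12\|D\|,\|D\|]$. Furthermore,
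$$\Delta':=-(V^\top y)^\top V^\top D=\hat\Delta-\mu_k\|Qy\|^2/c\in[\tfrac34\hat\Delta,\hat\Delta].$$
Define
$$T=\mu_k\begin{pmatrix}\xi&\xi\\\xi&\xi+\xi'\end{pmatrix},\qquad\xi=\frac\nu{b-a},\qquad\xi'=\frac{\Delta'-\nu(b-a)}{b^2},$$
and $G_k=VTV^\top+cQ$. By (5.4), $\xi\asymp\xi'\asymp1$. Both eigenvalues of $T$ are therefore of order $1/K_k$, and $G_k$ has the required spectrum.

The first Lanczos step has relative residual $|T_{21}|/T_{11}=1$, so no residual test stops the process there. The second step completes an invariant subspace. Hence $\tilde H_k=G_k$.

The vectors $TV^\top D$ and $-\mu_kV^\top y$ have the same first entry $\mu_k\nu$. They also have the same inner product $\mu_k\Delta'$ with $V^\top D=(-a,b)^\top$. As $b\ne0$, they are equal. Together with (5.6), this gives $G_kD=-\mu_ky$.

Consequently, for every $\mu>0$, the gradient of $q_\mu$ at $(\mu/\mu_k)D$ is $(0,0,0,\Lambda-y_4)$. Its last entry is positive, so $(\mu/\mu_k)D$ solves (1.3). By (5.5), the line search stops at $\mu=\mu_k$ and takes the step $D$. ∎

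### 5.2. Model Description

Let $m=1/(1-\theta)>2$ and $e\in\{0,1\}$. Define
$$R=(eu^2+v^2)^{1/2},\qquad\phi(u,v)=vR^{m-1},\qquad\psi(z)=\phi(\sin z^{(1)},\sin z^{(2)}).$$
The function $\psi$ is $C^2$ and periodic, so it has a Lipschitz gradient and attains its minimum. For odd integers $m$, it is a trigonometric polynomial. For $v>0$, direct calculation gives
$$R^{m-1}\le\partial_v\phi\le mR^{m-1},\qquad|\partial_u\phi|\le mR^{m-1},\qquad v^m\le\phi\le R^m.\tag{5.7}$$

In particular, $\|\nabla\phi\|\ge\phi^\theta$ wherever $\phi>0$. Hence $\psi$ has exponent $\theta$ at every $\bar z\in[0,\pi/6]\times\{0\}$. The same holds for (5.2) at $(\bar z,0,0)$. Indeed, the left side of (4.1) is at least $\Lambda$ if $w>0$ and equals $\|(\nabla\psi,t)\|$ if $w=0$, and $t^2\le|t|^{1/\theta}$ for $|t|\le1$. Note also that a point $(z,0,0)$ is stationary for (5.2) exactly when $\nabla\psi(z)=0$.

For $r>0$, let $v=Y(u,r)>0$ solve $\phi(u,v)=r$. By (5.7), $|\partial_uY|\le m$ and $0<\partial_rY\le R^{1-m}$. Since $\phi(u,v/2)\le\phi(u,v)/2$, halving $r$ at fixed $u$ reduces $Y$, and hence $R$, by at most a factor of two.

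Fix $h\in(0,\frac18]$ with $4(1+m+2^{m-1})^2h\le\eta$, where $\eta$ is as in Lemma 5.3. Starting from $r_0=2^{-m}$, we choose $u_k\in[0,\frac12]$ and set
$$v_k=Y(u_k,r_k),\qquad\gamma_k=R(u_k,v_k)^{m-1},\qquad\ell_k=\frac{h\gamma_k}{\sqrt{K_k}},\qquad r_{k+1}=r_k-\frac{h\gamma_k^2}{K_k}.$$
We call the choice *admissible* if
$$|u_{k+1}-u_k|\le\ell_k\quad\text{and}\quad r_{k+1}\ge r_k/2\qquad\text{for all }k.$$
As long as $r_k>0$, (5.7) gives $v_k\le r_k^{1/m}\le\frac12$ and $r_k^\theta\le\gamma_k\le1$.

For an admissible choice, the points $z_k=(\arcsin u_k,\arcsin v_k)$ satisfy (5.1), with $\delta_k=h\gamma_k^2/K_k=\ell_k^2/h$. To see this, change first $r$ and then $u$ to obtain
$$|v_{k+1}-v_k|\le2^{m-1}\delta_k/\gamma_k+m\ell_k\le(2^{m-1}+m)\ell_k.$$
Since $\arcsin$ is $2$-Lipschitz on $[0,\frac12]$, the choice of $h$ gives the first inequality in (5.1). The second follows from $\|\nabla\psi(z_k)\|\le2m\gamma_k$.

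Finally, consider a step with $eu_k=0$. Then $\gamma_k=r_k^\theta$, so $r_{k+1}\ge r_k/2$ holds automatically. The mean value theorem gives
$$\frac h{\rho K_k}\le r_{k+1}^{-1/\rho}-r_k^{-1/\rho}\le\frac{4h}{\rho K_k}.\tag{5.8}$$

### 5.3. The Three Examples

*Proof of Theorem 5.1.* By Lemma 5.3, it suffices to find an admissible choice with the required behavior. If $\tau_k\to\infty$, then $\delta_k\ge hr_k^{2\theta}/K_k$ forces $r_k\to0$. All accumulation points of $\{z_k\}$ then lie in $[0,\pi/6]\times\{0\}$, where the exponent was verified above.

*Part (a).* Take $e=0$ and $u_k=0$. Since $\tau_k$ is bounded, (5.8) shows that $r_k$ has a positive limit. So $v_k$ has a positive limit, and the limit point is not stationary by (5.7).

*Part (b).* Take $e=1$. There is $\beta>0$ such that $\sqrt{K_k}\ge\beta\tau_k^\rho$ for infinitely many $k$. We also require $h\le\beta/8$. The sequence alternates between rests and excursions.

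During a rest, we keep $u_k=0$. If the rest begins at $k_0$, then (5.8) gives $r_k^{-1/\rho}\le r_{k_0}^{-1/\rho}+\tau_k/2$. Thus $r_k\ge\tau_k^{-\rho}$ once the rest is long enough. We can therefore end it at an index $k$ with $r_k\sqrt{K_k}\ge\beta$.

During the excursion that follows, we move $u_j$ from $0$ to $h$ and back to $0$ with steps of length $\ell_j$, shortening the last step of each leg as needed. Since $\ell_j\le h$, the $\ell_j$ sum to at most $4h$ over any initial part of the excursion. The decrease of $r$ over that part is
$$\sum_j\frac{\ell_j\gamma_j}{\sqrt{K_j}}\le\frac{4h}{\sqrt{K_k}}\le\frac{4h}\beta r_k\le\frac{r_k}2.$$
By induction, $r_j\ge r_k/2$ throughout the excursion, including its endpoint. All its steps are therefore well defined and admissible. The excursion ends after finitely many steps, because $\ell_j\ge h(r_k/2)^\theta/K_j$ and $\sum1/K_j=\infty$.

Repeating this construction gives $u_k=h$ infinitely often. Hence $(h,0)$ is an accumulation point of $(u_k,v_k)$. It is not stationary, since $\partial_v\phi(h,0)=h^{m-1}>0$.

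*Part (c).* Take $e=0$. Then $r_k$ and $\ell_k$ do not depend on the choice of $u_k$. By (5.8), $r_k\asymp\tau_k^{-\rho}$. Since $\rho\theta=(\rho+1)/2$, we obtain
$$\ell_k\asymp K_k^{-1/2}\tau_k^{-(\rho+1)/2}.$$
If $S_0=\infty$, we can move $u_k$ back and forth between $0$ and $\frac12$ forever, so the iterates do not converge. If $S_0<\infty$, we take $u_k=\epsilon\sum_{j\ge k}\ell_j$ with $\epsilon\in(0,1]$ so small that $u_0\le\frac12$. Then $\|x_k-x_*\|\ge u_k\gtrsim S_k$, and Theorem 4.1(c) gives the matching upper bound. ∎

*Proof of Corollary 5.2.* We take $m$ odd, so that the objective is analytic. Note that $\rho=m/(m-2)\to1$ as $m\to\infty$. If $\sum1/K_k<\infty$, then Theorem 5.1(a) refutes all three conclusions. Assume from now on that $\tau_k\to\infty$.

If $K_k\ne O(\tau_k^{2+\epsilon})$ for some $\epsilon>0$, choose $m$ with $2\rho\le2+\epsilon$ and apply Theorem 5.1(b).

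If $K_k\ne k^{o(1)}$, then $K_k\ge k^a$ for some $a>0$ and infinitely many $k$. Choose $m$ with $\rho-1<a$. Monotonicity of $K_k$ and $\tau_k\le k+1$ give
$$S_k\ge\sqrt{K_k}\int_{\tau_k}^\infty t^{-(\rho+1)/2}\,dt\ge\frac2{\rho-1}\sqrt{K_k}\,(k+1)^{-(\rho-1)/2}.$$
The right side is unbounded, so $S_0=\infty$ and Theorem 5.1(c) applies. ∎

## 6. Conclusion

We have replaced the uniform positive definiteness hypothesis for PNKH-B by growth conditions on a tangential condition number. Among nondecreasing bounds, these conditions are necessary and sufficient for each of three levels of global convergence. For bounded Hessian approximations and a residual test, it suffices to control the second smallest eigenvalue, whereas control of the third does not suffice.

The matrices $G_k$ in Section 5 are constructed for the purpose, as the hypotheses of [9] permit. We do not know whether the thresholds improve when $G_k$ is required to be the exact Hessian.

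## References

[1] P.-A. Absil, R. Mahony, and B. Andrews, *Convergence of the iterates of descent methods for analytic cost functions*, SIAM J. Optim., 16 (2005), pp. 531–547.

[2] A. Ansari-Önnestam, A. Forsgren, and P. E. Gill, *On modified Newton methods for unconstrained optimization based on Lanczos tridiagonalization*, arXiv:2610.31110, 2026.

[3] H. Attouch, J. Bolte, and B. F. Svaiter, *Convergence of descent methods for semi-algebraic and tame problems*, Math. Program., 137 (2013), pp. 91–129.

[4] J. Bolte, A. Daniilidis, and A. Lewis, *The Łojasiewicz inequality for nonsmooth subanalytic functions with applications to subgradient dynamical systems*, SIAM J. Optim., 17 (2007), pp. 1205–1223.

[5] S. Bonettini, I. Loris, F. Porta, M. Prato, and S. Rebegoldi, *On the convergence of a linesearch based proximal-gradient method for nonconvex optimization*, Inverse Problems, 33 (2017), 055005.

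[6] E. Chouzenoux, J.-C. Pesquet, and A. Repetti, *Variable metric forward–backward algorithm for minimizing the sum of a differentiable function and a convex function*, J. Optim. Theory Appl., 162 (2014), pp. 107–132.

[7] Y. Diouane, M. L. Habiboullah, and D. Orban, *Complexity of trust-region methods in the presence of unbounded Hessian approximations*, arXiv:2408.06243, 2024.

[8] P. Frankel, G. Garrigos, and J. Peypouquet, *Splitting methods with variable metric for Kurdyka–Łojasiewicz functions and general convergence rates*, J. Optim. Theory Appl., 165 (2015), pp. 874–900.

[9] K. Kan, S. Wu Fung, and L. Ruthotto, *PNKH-B: A projected Newton–Krylov method for large-scale bound-constrained optimization*, arXiv:2005.13639, 2020.

[10] H. Karimi, J. Nutini, and M. Schmidt, *Linear convergence of gradient and proximal-gradient methods under the Polyak–Łojasiewicz condition*, in Proc. ECML PKDD, 2016, pp. 795–811.

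[11] G. Leconte and D. Orban, *Complexity of trust-region methods with unbounded Hessian approximations for smooth and nonsmooth optimization*, arXiv:2312.15151.

[12] C.-p. Lee and S. J. Wright, *Inexact successive quadratic approximation for regularized optimization*, Comput. Optim. Appl., 72 (2019), pp. 641–674.

[13] C.-p. Lee and S. J. Wright, *Revisiting superlinear convergence of proximal Newton-like methods to degenerate solutions*, arXiv:2602.10470, 2026.

[14] S. G. Nash, *Newton-type minimization via the Lanczos method*, SIAM J. Numer. Anal., 21 (1984), pp. 770–788.

[15] J. Nocedal and S. J. Wright, *Numerical Optimization*, 2nd ed., Springer, 2006.

[16] B. N. Parlett, *The Symmetric Eigenvalue Problem*, SIAM, 1998.

[17] V. T. Phat and T. Tran, *New globalized Newton-type methods for nonconvex optimization problems*, arXiv:2607.23433, 2026.

[18] M. J. D. Powell, *On the global convergence of trust region algorithms for unconstrained minimization*, Math. Program., 29 (1984), pp. 297–303.

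[19] Ph. L. Toint, *Global convergence of a class of trust-region methods for nonconvex minimization in Hilbert space*, IMA J. Numer. Anal., 8 (1988), pp. 231–252.

[20] H. Zeng, Y. Liu, W. Ouyang, and A. Milzarek, *A MINRES-based linesearch algorithm for nonconvex optimization with non-positive curvature detection*, arXiv:2601.01575, 2026.
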